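\documentclass{article}
\usepackage[english]{babel}
\usepackage[T1]{fontenc}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Win}{\textsc{Win}}
\newcommand{\Adj}{\textsc{Adj}}
\newcommand{\Adv}{\mathrm{Adv}}
\newcommand{\tO}{\widetilde{O}}

\title{The quantum query complexity of Subtraction games\\ that can be won in $d$ moves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Khadiev and Kravchenko solved Subtraction games with $n$ stones and $|E|$ legal moves using $O(\sqrt{n|E|}\log n)$ quantum queries. For games given by a matrix, the worst-case complexity is now known to be $\Theta(n^{3/2})$.

We obtain a polynomial improvement whenever the winner can force the end within a constant number of moves. If $d\ge2$ moves are promised to suffice, then $\tO(n^{3/2-2^{1-d}})$ queries to the matrix determine the winner. For adjacency lists with known degrees and $|E|\ge n$, the bound is $\tO(\sqrt{n|E|}\,n^{-2^{1-d}})$, even if one more move is allowed.

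For every $d\ge2$ these bounds are optimal up to a factor $n^{o(1)}$, provided that $|E|\ge n^{3/2}$ in the case of lists.

We also remove the promise. A single bounded-error algorithm solves every game with $O(n^{3/2})$ queries to the matrix, and with high probability it stops after $\tO(n^{3/2-2^{-d}})$ queries if $d$ moves happen to suffice. This exponent is optimal too.
\end{abstract}

\section{Introduction}

In a Subtraction game two players take stones from one heap, under rules that may depend arbitrarily on the current size of the heap. Every impartial game on a finite directed acyclic graph has this form. Khadiev and Kravchenko \cite{kk18} (see also \cite{kks19,ks19}) combined dynamic programming with Grover's search and found the winner with $O(\sqrt{n|E|}\log n)=O(n^{3/2}\log n)$ queries. Restricted and multiplayer games were studied in \cite{hyzl20,kksk20}. For bounded error, the logarithm can be removed by the guessing-tree method \cite{ll16,bt20}, and Senge \cite[Section 10.33.19]{senge26} reports the tight bound $\Theta(n^{3/2})$. So the worst case over all games is settled.

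We show that only long games can be that hard, and we determine how the exponent depends on the length. The \emph{remoteness} of a game is the number of moves made when the winner hurries and the loser delays. For games of remoteness at most $d$, given by a matrix, the exponents of $n$ are as follows.
\begin{center}
\begin{tabular}{l|ccccc}
remoteness at most & $2$ & $3$ & $4$ & $5$ & $d\ge3$\\ \hline
classical complexity & $2$ & $2$ & $2$ & $2$ & $2$\\
earlier quantum algorithms & $1$ & $3/2$ & $3/2$ & $3/2$ & $3/2$\\
Theorems \ref{th:main} and \ref{th:lower} (tight) & $1$ & $5/4$ & $11/8$ & $23/16$ & $3/2-2^{1-d}$
\end{tabular}
\end{center}
The middle row is the better of nested Grover search and dynamic programming. Our bound remains $o(n^{3/2})$ up to $d=\log\log n-\log\log\log n-O(1)$. Only optimal play has to be short, so the game may also contain plays of length $n$. Theorem~\ref{th:main} covers sparse games as well, and Theorem~\ref{th:free} needs no advance bound on the remoteness. All our bounds count queries, not gates.

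The closest techniques are those of Childs, Kimmel and Kothari \cite{ckk12} and of Bun, Kothari and Thaler \cite{bkt21}. They learn a few inputs of a circuit in order to remove most of its wires. In this way \cite{bkt21} evaluates a linear-size circuit of depth $d$ with $\tO(n^{1-2^{-d}})$ queries. We take from these works the idea of pruning and the shape of the recursion. However, their algorithms know the wiring for free and use it to select inputs of large fan-out. In a game the wiring is itself the input, and we cannot afford to read it. Our main new tool is Algorithm~\ref{alg:prune}, which prunes an unknown graph with the help of small pieces of randomly sampled rows.

The lower bound uses the circuit composition of \cite{ckk12}. As observed in \cite{bkt21}, this composition matches their upper bound if some DNF of quadratic size has nearly linear quantum query complexity, a question that they left open. (For recent work on the related problem of Boolean matrix product verification, see \cite{glz26}.) Such a DNF is an auxiliary tool for us. We construct one in Lemma~\ref{lem:dnf} to keep the paper self-contained, using adversary matrices in the style of \cite{bs13,br14}.

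\section{Definitions}

Throughout, $n$ is sufficiently large and $\log$ is binary. The notation $\tO$ hides a factor $(\log n)^{O(1)}$. All hidden constants are absolute; in particular, they do not depend on $d$.

\subsection{Subtraction games}

A game $\Gamma$ has positions $V=\{0,\dots,n\}$ and starts at position $n$. For $i<j$, the bit $\Gamma_{j,i}$ tells whether the move from $j$ to $i$ is legal. We write $\Adj[j]=\{i:\Gamma_{j,i}=1\}$, and $E$ is the set of all legal moves. The players move in turn, and a player with no move loses.

Row $j$ of the input consists of $D_j$ \emph{slots}. The numbers $D_j$ are known, and a query returns the content of one slot. We consider two forms of input, and attach parameters $m$ and $\delta$ to each.
\begin{itemize}
\item \emph{Matrix.} Here $D_j=j$. Slot $i$ holds $i$ if $\Gamma_{j,i}=1$ and is blank otherwise. We put $m=n(n+1)/2$ and $\delta=0$.
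\item \emph{Lists.} Here $D_j=|\Adj[j]|$, and the slots hold the members of $\Adj[j]$ in any order. We let $m$ be a given upper bound on $|E|$ with $n\le m\le n(n+1)/2$, and put $\delta=1$.
\end{itemize}
In both forms $\sum_jD_j\le m$, and the algorithm of \cite{kk18} makes $O(\sqrt{nm}\log n)$ queries. The shift $\delta$ reflects the fact that lists reveal the terminal positions for free.

\subsection{Winning function}

The function $\Win(j)=\bigvee_{i\in\Adj[j]}\neg\Win(i)$ tells whether the player to move at $j$ wins. To \emph{solve} a game is to compute $\Win(n)$. We also use the truncations
\[
W_0(j)=0,\qquad W_{h+1}(j)=\bigvee_{i\in\Adj[j]}\neg W_h(i).
\]
In either form of input, $W_\delta$ is known without any queries.

\subsection{Properties of Subtraction games}

The \emph{remoteness} $\rho(j)$ of a position \cite{smith66} is $0$ if $\Adj[j]=\emptyset$. If $j$ is winning, it is one plus the least remoteness of a losing position in $\Adj[j]$. Otherwise it is one plus the largest remoteness in $\Adj[j]$. By induction, $\rho(j)$ is odd exactly when $j$ is winning, and it does not exceed the length of the longest play from $j$. The remoteness of the game is $\rho(n)$.

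\begin{lemma}\label{lem:trunc}
We have $W_h\le\Win$ for even $h$ and $W_h\ge\Win$ for odd $h$. If $h\ge\rho(j)$, then $W_h(j)=\Win(j)$.
\end{lemma}
\begin{proof}
The map $W_h\mapsto W_{h+1}$ reverses order and fixes $\Win$. Since $W_0\le\Win$, the first claim follows.

We prove the second claim by induction on $h$. It is clear for $h=0$. Let $h\ge1$ and $\rho(j)\le h$. If $j$ is winning, it has a move to a losing position $i$ with $\rho(i)\le h-1$. Then $W_{h-1}(i)=0$ and $W_h(j)=1$. If $j$ is losing, all its moves lead to winning positions of remoteness at most $h-1$, so $W_h(j)=0$.
\end{proof}

\section{Classical query complexity}\label{sec:classical}

Small remoteness does not help a classical algorithm. To see this, we use a gadget that will also serve in Section~\ref{sec:lower}.

Let $D=\lceil m/(4n)\rceil$. A \emph{bank} with $N$ entrances stores bits $z_{v,a}$, where $1\le v\le N$ and $1\le a\le D$. It consists of $N$ entrance positions, terminal positions $t_1,\dots,t_D$, and positions $t'_1,\dots,t'_D$, where the only move from $t'_a$ leads to $t_a$. If $z_{v,a}=1$, entrance $v$ has a move to $t_a$. If $z_{v,a}=0$, the same slot is blank in the matrix form and holds $t'_a$ in the list form.

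Thus $\Win(v)=\bigvee_a z_{v,a}$, and every play from an entrance has at most $1+\delta$ moves. The numbers of slots do not depend on $z$, and each slot depends on at most one bit of $z$.

\begin{theorem}\label{th:classical}
Solving games of remoteness at most $2+\delta$ with error at most $1/3$ requires $\Omega(m)$ randomized queries.
\end{theorem}
\begin{proof}
We use the standard argument for two-level AND-OR trees. Give position $n$ a move to every entrance of a bank with $N=\lfloor n/4\rfloor$. This uses at most $n$ positions and at most $m$ moves. Place a single one in each row of $z$, independently and uniformly. The first player loses this game, but wins if the one in any row is erased.

Suppose that an algorithm reads at most $ND/100$ bits. At most $N/10$ rows receive more than $D/10$ queries. In a fixed row, the first $\lfloor D/10\rfloor$ queries find the one with probability at most $1/10$. Hence the one in a uniformly random row is seen with probability at most $1/5$. Erasing it changes the acceptance probability by at most $1/5$, whereas correctness requires a change of at least $1/3$.
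\end{proof}

\section{Quantum algorithm}

We use the following standard forms of Grover's search \cite{g96,bbht98,bhmt02}. Suppose that $t$ of $N\le n+1$ items are marked, where $t$ is unknown.
\begin{itemize}
\item For a given $r\ge1$, one can list $\min\{r,t\}$ marked items with $\tO(\sqrt{rN})$ tests.
\item For a given $r$ with $1\le r\le t$, one can draw a uniformly random marked item with $\tO(\sqrt{N/r})$ tests.
\item If a procedure accepts with probability either $0$ or at least $p$, amplitude amplification distinguishes the two cases with $O(1/\sqrt p)$ runs of the procedure and its inverse.
\end{itemize}

Fix the input game. An \emph{evaluator of cost $q$} for a Boolean function $w$ on a set of positions is a quantum algorithm that, given $j$, makes at most $q$ queries and outputs $w(j)$ with probability at least $2/3$. Its description may contain classical data learned earlier about the game.

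Whenever we call a search or an evaluator, we first reduce its error to $n^{-C}$ by $O(\log n)$ repetitions, for a large constant $C$. A test used in superposition is computed, copied and uncomputed, which approximates the exact test within $O(n^{-C/2})$. The number of calls made by each procedure below is at most a fixed polynomial in $n$. We may therefore treat these calls as exact, at an additional error of at most $n^{-5}$. The reduction is done anew at every level of nesting, and its cost is included in the bounds.

\subsection{Pruning an unknown graph}

Let $X,Y\subseteq V$ be nonempty, let $w:Y\to\{0,1\}$, and let $s\ge1$ be an integer. We want a cheap evaluator for
\begin{equation}\label{eq:g}
g(j)=\bigvee_{i\in\Adj[j]\cap Y}\neg w(i),\qquad j\in X.
\end{equation}
To this end we collect a set $P\subseteq w^{-1}(0)$ and a set $K\subseteq w^{-1}(1)$. Call a row $j$ \emph{$t$-settled} if it has a move into $P$ or has fewer than $t$ moves into $Y\setminus K$. A row stays $t$-settled as $P$ and $K$ grow.

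Algorithm~\ref{alg:prune} is meant to make all rows of $X$ $4s$-settled. It assumes $s\le|Y|$ and uses the parameters
\[
b=\lceil24\ln(n+2)\rceil,\qquad r=\lceil4b|Y|/s\rceil\ge4b,\qquad p=\min\{1,b/s\}.
\]
Each sampled row that is not yet $s$-settled contributes a \emph{bundle} of $s$ of its targets to a pool. Bundles from different steps count separately, even if they are equal as sets. A target is examined only when $b$ bundles contain it.

\begin{algorithm}[ht]
\caption{Pruning the moves from $X$ to $Y$}\label{alg:prune}
\begin{algorithmic}
\State $P\gets\emptyset$; $K\gets\emptyset$; $B\gets X$
\For{$\lceil8\ln(n+2)\rceil$ rounds, or until $B=\emptyset$}
  \State draw $y_1,\dots,y_r$ from $B$ independently and uniformly
  \State empty the pool
  \For{$u=1,\dots,r$}
    \If{$y_u$ is not $s$-settled}
      \State find $A_u\subseteq\Adj[y_u]\cap(Y\setminus K)$ with $|A_u|=s$
      \State add the bundle $A_u$ to the pool
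      \State $H\gets\{i\in A_u: i\text{ lies in }b\text{ bundles of the pool}\}$
      \If{$w(i)=0$ for some $i\in H$}\Comment{Grover's search}
        \State add one such $i$ to $P$
        \State discard the $b$ bundles that contain $i$
      \Else
        \State $K\gets K\cup H$
      \EndIf
    \EndIf
  \EndFor
  \State form $J$ by taking each $i\in Y\setminus K$ independently with probability $p$
  \State $B\gets\{j\in B:\Adj[j]\cap P=\emptyset,\ |\Adj[j]\cap J|\ge2ps\}$\Comment{stored implicitly}
\EndFor
\State \Return $P,K$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:prune}
With probability $1-O(n^{-4}\log n)$, every row of $X$ is $4s$-settled when Algorithm~\ref{alg:prune} ends.
\end{lemma}
\begin{proof}
Fix a round and condition on its initial state. We claim that, except with probability $2n^{-4}$, at least $|B|/8$ rows of $B$ are $s$-settled after the inner loop.

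Call step $u$ \emph{idle} if it creates no bundle. Otherwise call it \emph{kept} or \emph{discarded}, according to the fate of its bundle by the end of the loop. We count the three kinds of steps separately.
\begin{itemize}
\item \emph{Kept steps.} After every step, each member of $Y\setminus K$ lies in at most $b-1$ bundles of the pool, and each member of $K$ lies in at most $b$. Indeed, a new bundle avoids $K$. Either it is discarded at once, or all its members that have reached the count $b$ enter $K$. So the pool holds at most $b|Y|/s\le r/4$ bundles.

\item \emph{Idle steps.} Let $I_u=1$ if step $u$ is idle and fewer than $|B|/8$ rows of $B$ are $s$-settled just before it, and let $I_u=0$ otherwise. The sample $y_u$ is independent of the earlier steps, so given those steps, $I_u=1$ has probability at most $1/8$. By the Azuma--Hoeffding inequality,
\[
\Pr\Big[\sum_uI_u\ge r/3\Big]\le e^{-2r(1/3-1/8)^2}\le e^{-r/12}.
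\]

\item \emph{Discarded steps.} Let $Z$ be the set of positions added to $P$ in this round. Each addition discards $b$ bundles, so $|Z|\le r/b$. If step $u$ is discarded, then $y_u$ has a move into $Z$.

We now use the counting argument known as Occam's razor \cite{behw87}. Call a set $Z'\subseteq Y$ \emph{misleading} if fewer than $|B|/8$ rows of $B$ have a move into it, but at least $r/3$ of the samples do. By Hoeffding's inequality, a fixed set is misleading with probability at most $e^{-r/12}$. There are at most $(n+2)^{r/b}\le e^{r/24}$ sets of size at most $r/b$. So none of them is misleading, except with probability $e^{-r/24}$.
\end{itemize}
The two exceptional events have total probability at most $2e^{-b/6}\le2n^{-4}$. Suppose that neither occurs, and that fewer than $|B|/8$ rows of $B$ are $s$-settled after the loop. Then the same held throughout the loop, so fewer than $r/3$ steps are idle. Every row with a move into $Z$ is $s$-settled and $Z$ is not misleading, so fewer than $r/3$ steps are discarded. This gives $r<r/4+r/3+r/3$, which is false. The claim follows.

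Now consider the update of $B$. We want it to remove every $s$-settled row and to retain every row that is not $4s$-settled. Rows with a move into $P$ are always removed, and if $p=1$ the other rows are also treated correctly. If $p<1$, then $ps=b$ and we apply Chernoff bounds. A row with fewer than $s$ moves into $Y\setminus K$ has at least $2b$ moves into $J$ with probability at most $e^{-b/3}$. A row with at least $4s$ moves into $Y\setminus K$ has fewer than $2b$ moves into $J$ with probability at most $e^{-b/2}$. So the update fails with probability at most $(n+1)e^{-b/3}\le n^{-7}$.

If no round fails, all rows of $X\setminus B$ are $4s$-settled at all times, and each round multiplies $|B|$ by at most $7/8$. Hence $B$ is empty at the end.
\end{proof}

\begin{lemma}\label{lem:pair}
Suppose that every row of $X$ has at most $\Delta$ slots, for an integer $\Delta\ge1$, and that we have an evaluator of cost $q\ge1$ for $w$. With
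\begin{equation}\label{eq:prep}
\tO\left(\frac{|Y|\sqrt\Delta+|Y|q+\sqrt{|X||Y|\Delta}}{\sqrt s}\right)
\end{equation}
queries we can construct, with probability at least $1-n^{-3}$, an evaluator of cost $\tO(\sqrt\Delta+q\sqrt s)$ for the function \eqref{eq:g}. If $s>|Y|$, the construction needs no queries.
\end{lemma}
\begin{proof}
We may assume $\Delta\le n$. If $s>|Y|$, replace $s$ by $|Y|+1$ and take $P=K=\emptyset$. All rows are then $4s$-settled. Otherwise run Algorithm~\ref{alg:prune}, implemented as follows.

The set $B$ is represented by the $O(\log n)$ pairs $(P,J)$ from the past rounds, so updating it is free. To test whether $j\in B$, for each pair we search row $j$ for a move into $P$ and list up to $2ps\le2b$ moves into $J$. A membership test therefore costs $\tO(\sqrt\Delta)$.

To draw the samples, we first list up to $r$ members of $B$. If fewer than $r$ are found, we know $B$ and can sample for free. Otherwise each sample takes $\tO(\sqrt{|X|/r})$ membership tests. In both cases the sampling costs $\tO(\sqrt{r|X|\Delta})$ per round.

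Step $u$ searches row $y_u$ for a move into $P$, lists up to $s$ of its moves into $Y\setminus K$, and searches at most $s$ positions for a zero of $w$. This costs $\tO(\sqrt{s\Delta}+q\sqrt s)$. Since $r=\tO(|Y|/s)$ and there are $O(\log n)$ rounds, the total is \eqref{eq:prep}.

It remains to evaluate $g(j)$ when all rows are $4s$-settled. First search row $j$ for a move into $P$, and output $1$ if there is one. Otherwise fewer than $4s$ slots of the row are \emph{open}, that is, hold a member of $Y\setminus K$. Moreover, $g(j)=1$ exactly when some open slot holds a zero of $w$.

Pad the row with blanks to $\Delta$ slots. Consider the procedure that chooses a uniformly random set of $a=\lceil\Delta/(8s)\rceil$ slots, searches it for an open slot, and accepts if the slot found is open and holds a zero of $w$. It costs $\tO(\sqrt{\Delta/s}+q)$ and never accepts when $g(j)=0$.

If $g(j)=1$, fix an open slot that holds a zero. This slot is chosen with probability at least $1/(8s)$. Given that event, any other slot is chosen with probability at most $1/(8s)$, because $a-1\le(\Delta-1)/(8s)$. So with conditional probability at least $1/2$ no other open slot is chosen. The procedure thus accepts with probability $\Omega(1/s)$, and amplitude amplification gives the stated cost.
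\end{proof}

\subsection{From one level to the next}

Rows may have very different lengths, so we group them. Let $\Delta_0=\lceil m/n\rceil$, and let $\omega_j$ be the least power of two that is at least $\max\{1,D_j/\Delta_0\}$. Then $\sum_j\omega_j\le\sum_j(1+2D_j/\Delta_0)\le4n$. There are $O(\log n)$ nonempty classes $V_\omega=\{j:\omega_j=\omega\}$. The class $V_\omega$ has at most $4n/\omega$ rows, each with at most $\omega\Delta_0$ slots.

We say that a function on $V$ is \emph{available at price $q$} if, for every class $V_\omega$, we have an evaluator of cost $q\sqrt\omega$ for its restriction to $V_\omega$.

\begin{lemma}\label{lem:level}
There is $L=(\log n)^{O(1)}$, $L\ge4$, with the following property. Let $W_h$ be available at price $q\ge\sqrt{\Delta_0}$. Each of the following can be done with failure probability at most $n^{-5/2}$.
\begin{enumerate}
\item[(a)] For any real $x\ge1$, make $W_{h+1}$ available at price $Lxq$, using at most $Lnq/x$ queries.
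\item[(b)] Compute $W_{h+1}(n)$, using at most $Lq\sqrt n$ queries.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) On $X=V_\omega$, the function $W_{h+1}$ is the OR of the $O(\log n)$ functions \eqref{eq:g} with $w=W_h$ and $Y=V_\eta$. It suffices to build, for each pair $(\omega,\eta)$, an evaluator of cost $\tO(xq\sqrt\omega)$ using $\tO(nq/x)$ queries.

If $\eta>x^2$, we compute $W_h$ on all of $V_\eta$. This takes $\tO((n/\eta)q\sqrt\eta)=\tO(nq/x)$ queries. Afterwards \eqref{eq:g} is a plain search in one row, of cost $\tO(\sqrt{\omega\Delta_0})$.

If $\eta\le x^2$, we apply Lemma~\ref{lem:pair} with $\Delta=\omega\Delta_0$, with evaluator cost $q\sqrt\eta$, and with $s=\lceil x^2\omega/\eta\rceil\le2x^2\omega/\eta$. The new evaluator costs
\[
\tO\big(\sqrt{\omega\Delta_0}+q\sqrt{\eta s}\big)=\tO(xq\sqrt\omega).
\]
Since $|X|\le4n/\omega$ and $|Y|\le4n/\eta$, the three terms of \eqref{eq:prep} are at most
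\[
\frac{4n\sqrt{\Delta_0}}{x\sqrt\eta},\qquad
\frac{4nq}{x\sqrt\omega},\qquad
\frac{4n\sqrt{\Delta_0}}{x\sqrt\omega}.
\]
Each of these is at most $4nq/x$. A union bound over the $O(\log^2n)$ pairs gives the failure probability.

(b) For each class $Y=V_\eta$, apply Lemma~\ref{lem:pair} with $X=\{n\}$, $\Delta=n$ and $s=|Y|+1$. The construction is free, and the evaluator costs $\tO(\sqrt n+q\sqrt{\eta|V_\eta|})=\tO(q\sqrt n)$. Run these evaluators with reduced error and output their OR.
\end{proof}

\subsection{Solving a game}

Algorithm~\ref{alg:main} spends the same budget on every level. It is defined when $R=n^{2^{1-d}}$ is at least $L$.

\begin{algorithm}[ht]
\caption{Computing $W_{d+\delta}(n)$}\label{alg:main}
\begin{algorithmic}
\State make $W_{1+\delta}$ available by Grover's search in a single row
\For{$h=1,\dots,d-2$}\Comment{$\tO(\sqrt{nm}/R)$ each}
  \State make $W_{h+1+\delta}$ available by Lemma~\ref{lem:level}(a) with $x=R^{2^{h-1}}/L$
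\EndFor
\State \Return $W_{d+\delta}(n)$, computed by Lemma~\ref{lem:level}(b)\Comment{$\tO(\sqrt{nm}/R)$}
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:main}
For every $d\ge2$, games promised to have remoteness at most $d+\delta$ can be solved with
\[
\tO\big(\sqrt{nm}\cdot n^{-2^{1-d}}\big)
\]
quantum queries and error probability at most $n^{-2}$. In the matrix form this bound is $\tO(n^{3/2-2^{1-d}})$.
\end{theorem}
\begin{proof}
If $R<L$, the algorithm of \cite{kk18}, with each search repeated $O(\log n)$ times, already meets the bound. Let $R\ge L$. Then $R\ge4$, so $d\le\log\log n$.

Since $W_\delta$ is known, Grover's search makes $W_{1+\delta}$ available at a price $q_1$ with $\sqrt{\Delta_0}\le q_1=O(\sqrt{\Delta_0})$. Iteration $h$ uses $x\ge1$ and multiplies the price by $Lx=R^{2^{h-1}}$. By induction, $W_{h+\delta}$ becomes available at price
\[
q_h=q_1R^{2^{h-1}-1}.
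\]
Iteration $h$ therefore makes at most $Lnq_h/x=L^2nq_1/R$ queries. Since $R^{2^{d-2}}=\sqrt n$, the last line makes at most $Lq_{d-1}\sqrt n=Lnq_1/R$ queries. The total is at most $dL^2nq_1/R=\tO(\sqrt{nm}/R)$.

On every game, the output equals $W_{d+\delta}(n)$ except with probability $dn^{-5/2}\le n^{-2}$. Under the promise, this value is $\Win(n)$ by Lemma~\ref{lem:trunc}.
\end{proof}

\begin{theorem}\label{th:free}
There is a quantum algorithm that solves every game with error probability at most $1/3$ and always makes $O(\sqrt{nm})$ queries. For every $d\ge2$, if the game has remoteness at most $d+\delta$, then with probability at least $1-1/n$ the algorithm stops with the correct answer after $\tO(\sqrt{nm}\cdot n^{-2^{-d}})$ queries.
\end{theorem}
\begin{proof}
Write the query bound of Algorithm~\ref{alg:main} with parameter $e$ as $Q_e=L'\sqrt{nm}\,n^{-2^{1-e}}$, where $L'\ge L$ is polylogarithmic and independent of $e$. Run that algorithm for $e=2,3,\dots$, as long as $Q_e\le\sqrt{nm}$. This condition guarantees $R\ge L$. Stop and return the output of stage $e$ if it is $1$ and $e+\delta$ is even, or if it is $0$ and $e+\delta$ is odd. By Lemma~\ref{lem:trunc}, this answer is correct unless the stage has erred.

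Every stage $e\ge3$ that is run satisfies $Q_e/Q_{e-1}=n^{2^{1-e}}\ge4$. So the stages up to $e$ cost $O(Q_e)$ in total. There are at most $\log\log n$ stages, and with probability at least $1-1/n$ none of them errs.

If no stage returns an answer, we use the following theorem of Beigi and Taghavi \cite{bt20}, which extends \cite{ll16}. Take a decision tree of depth $T$ in which each vertex branches according to a partition of the possible query answers. Suppose that one branch at each vertex is designated as the guess, and that every root-to-leaf path takes at most $G$ other branches. Then the output of the tree can be computed with bounded error using $O(\sqrt{GT})$ quantum queries.

Our tree is dynamic programming. For $j=1,\dots,n$, it reads row $j$ until it finds a move to a losing position or the row ends. The guess is always that the current slot holds no such move. Thus $T\le m$ and $G\le n$, and $O(\sqrt{nm})$ queries give error at most $1/4$. This proves the first claim.

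Now let the remoteness be at most $d+\delta$. Then $W_{d+\delta}(n)=W_{d+1+\delta}(n)=\Win(n)$, and one of the two indices has the parity needed for stopping. If $Q_{d+1}\le\sqrt{nm}$ and no stage errs, the algorithm stops correctly after $O(Q_{d+1})$ queries.

If $Q_{d+1}>\sqrt{nm}$, every run costs $O(Q_{d+1})$, and it remains to make the error of the guessing-tree computation small as well. The tree determines the whole table $(\Win(j))_{j\in V}$, and likewise the values on any interval of rows once the earlier values are given. Split the rows $1,\dots,n$ into $k=\lceil\sqrt n\,\rceil$ consecutive intervals of at most $k$ rows each. Subdivide these into $k'=\Theta(k)$ nonempty intervals, each of which either has at most $m/k$ slots or is a single row. Such an interval can be computed from the earlier table entries with error at most $1/100$ and $O(\sqrt m)$ queries: in the first case $GT\le m$, and in the second case $G=1$.

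We combine these computations by the backtracking method of \cite{frpu94}. Keep a stack of computed intervals, followed by dummy entries once all $k'$ intervals are present. In one step, choose one of the following actions.
\begin{itemize}
\item If the stack is nonempty, test its top real interval by recomputing it from the entries below it. If the result differs, pop the top entry.
\item Otherwise, or if the test passes, push the next interval or a dummy entry.
\end{itemize}
This local test alone does not detect a wrong interval buried deeper in the stack, so we replace it by a global one. A table prefix is correct exactly when every row in it satisfies the recurrence for $\Win$. The tree also outputs, for each row declared winning, a slot with a move to a position declared losing. We check these slots classically when the interval is pushed, at a cost of at most $k=O(\sqrt m)$ queries, and mark the entry as invalid if a check fails. A prefix without invalid entries is then correct exactly when no row declared losing has a move to a position declared losing. This is one search over at most $m$ slots. So the whole stack can be tested with $O(\sqrt m)$ queries and error at most $1/100$. In each step we run this test, pop if it rejects, and push otherwise; an empty stack always passes.

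Let the potential be the length of the longest correct initial part of the stack minus the number of entries above that part. Here a correct entry must also have valid slots. In each step the potential changes by one, and it increases with conditional probability at least $0.98$. By the Azuma--Hoeffding inequality, after $2k'$ steps it is at least $k'$, except with probability $e^{-\Omega(\sqrt n)}$. In that case the table on the stack is correct. The cost is $O(k'\sqrt m)=O(\sqrt{nm})$. Together with the errors of the stages, the total error is at most $1/n$.
\end{proof}

\section{Quantum query complexity}\label{sec:lower}

We now show that the exponents in Theorems \ref{th:main} and \ref{th:free} cannot be lowered. We use the following facts about the general adversary bound $\Adv$ of Boolean functions.
\begin{itemize}
\item The bounded-error quantum query complexity of $f$ is $\Theta(\Adv(f))$. For composition on disjoint inputs, $\Adv(f\circ g)=\Adv(f)\Adv(g)$. Negating the inputs or the output preserves $\Adv$, and $\Adv(\mathrm{OR}_N)=\sqrt N$ \cite{hls07,r11}.
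\item Let $\Lambda\ne0$ be a real matrix whose rows are labelled by inputs $x\in f^{-1}(1)$, with repetitions allowed, and whose columns are labelled by inputs $y\in f^{-1}(0)$. Let $\Lambda^{(i)}$ be obtained by zeroing the entries with $x_i=y_i$. Then $\Adv(f)=\Omega(\|\Lambda\|/\max_i\|\Lambda^{(i)}\|)$; see \cite{bs13} and \cite[Theorem 15]{br14}.
\end{itemize}
Put $\lambda(N)=\sqrt{\log N\cdot\log\log(4N)}$ and $[N]=\{1,\dots,N\}$. For large $N$, let
\[
k=\lceil3\log N\rceil,\qquad
\ell=\left\lceil\sqrt{\log N/\log\log N}\right\rceil,\qquad
\tau=\left\lfloor N^{1-4/\ell}/(4k)\right\rfloor.
\]
The next lemma supplies the coefficients of an adversary matrix. Its proof uses a closure of the kind given by Hrushovski's predimension \cite{h93}, with a random parameter, and the standard nesting of submodular minimizers \cite{t78}.

\begin{lemma}\label{lem:alpha}
For large $N$ there are $k$-element sets $T_1,\dots,T_{N^2}\subseteq[N]$ and numbers $\alpha_t(S)\in[0,1]$, for $S\subseteq[N]$, such that
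\begin{enumerate}
\item[(a)] $\alpha_t(\emptyset)=1$, and $\alpha_t(S)=0$ whenever $|S\cap T_t|>\ell$;
\item[(b)] $\sum_t\big(\alpha_t(S)-\alpha_t(S\cup\{i\})\big)^2\le4N^2/\tau^2$ for all $S$ and $i$.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose the sets $T_t$ independently and uniformly. For a fixed set $C$ of size $c$, where $1\le c\le4\tau$, we have $\Pr[|T_t\cap C|\ge\ell]\le(kc/N)^\ell\le N^{-4}$. The probability that some set of size $c$ has at least $c$ such indices $t$ is at most $N^cN^{2c}N^{-4c}=N^{-c}$. These bounds sum to less than one. So we can fix the sets $T_t$ in such a way that
\[
e(C):=\sum_t\max\{0,|T_t\cap C|-\ell\}\le k|C|\qquad\text{whenever }|C|\le4\tau.
\]

Let $\beta_0=1/(2k)$. For $0\le\beta\le\beta_0$ put $\Phi_\beta(C)=|C|-\beta e(C)$. Each summand of $e$ is a convex function of $|T_t\cap C|$, so $\Phi_\beta$ is submodular. For $|S|\le\tau$ let
\[
\mu_\beta(S)=\min\{\Phi_\beta(C):S\subseteq C\subseteq[N],\ |C|\le4\tau\}.
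\]
Let $C_\beta(S)$ be a minimizer of least size, with ties broken lexicographically. From $|C_\beta(S)|/2\le\mu_\beta(S)\le\Phi_\beta(S)\le|S|$ we get $|C_\beta(S)|\le2|S|$.

Let $|S|<\tau$ and $S'=S\cup\{i\}$ with $i\notin S$. Write $C=C_\beta(S)$ and $C'=C_\beta(S')$. The set $C\cup C'$ is admissible for $S'$, so submodularity gives
\[
\Phi_\beta(C\cap C')\le\Phi_\beta(C)+\Phi_\beta(C')-\Phi_\beta(C\cup C')\le\Phi_\beta(C).
\]
The set $C\cap C'$ is admissible for $S$. Since $C$ has least size, $C\subseteq C'$.

As a function of $\beta$, the value $\mu_\beta(S)$ is a minimum of finitely many affine functions. Its derivative is $-e(C_\beta(S))$ at all but finitely many points. Also $\mu_0(S)=|S|$ and $\mu_\beta(S')\ge\mu_\beta(S)$. Hence
\begin{equation}\label{eq:int}
\int_0^{\beta_0}\big(e(C_\beta(S'))-e(C_\beta(S))\big)\,d\beta
=1-\big(\mu_{\beta_0}(S')-\mu_{\beta_0}(S)\big)\le1.
\end{equation}

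Let $p_t(S)$ be the probability that $|T_t\cap C_\beta(S)|\le\ell$ when $\beta$ is uniform in $[0,\beta_0]$. Every index $t$ with $|T_t\cap C|\le\ell<|T_t\cap C'|$ contributes at least one to $e(C')-e(C)$, and no index contributes a negative amount. So \eqref{eq:int} gives $\sum_t|p_t(S)-p_t(S')|\le2k$.

Define $\alpha_t(S)=(1-|S|/\tau)p_t(S)$ for $|S|\le\tau$, and $\alpha_t(S)=0$ otherwise. Property (a) holds because $C_\beta(\emptyset)=\emptyset$ and $S\subseteq C_\beta(S)$. The sum in (b) vanishes if $|S|\ge\tau$ or $i\in S$. Otherwise it is at most
\[
\sum_t\big(1/\tau+|p_t(S)-p_t(S')|\big)^2\le2N^2/\tau^2+4k\le4N^2/\tau^2,
\]
where the last step uses $\tau\le N/(4k)$.
\end{proof}

\begin{lemma}\label{lem:dnf}
There is a constant $c$ such that, for every $N\ge1$, some monotone DNF $f_N$ on $N$ variables has at most $N^2$ terms, each of width at most $1+3\log N$, and satisfies $\Adv(f_N)\ge N2^{-c\lambda(N)}$.
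\end{lemma}
\begin{proof}
For bounded $N$, take $f_N=x_1$ and choose $c$ large enough. For large $N$, take $f_N(x)=\bigvee_t\bigwedge_{i\in T_t}x_i$ with the sets from Lemma~\ref{lem:alpha}.

The vectors $\chi_S(x)=2^{-N/2}(-1)^{\sum_{i\in S}x_i}$ form an orthonormal basis of $\mathbb R^{\{0,1\}^N}$. Let $\Pi_t$ restrict a vector to the subcube where term $t$ is true and multiply it by $2^{k/2}$. Up to sign, $\Pi_t\chi_S$ is the normalized character of that subcube indexed by $S\setminus T_t$. Among the sets $S$ with $|S\cap T_t|\le\ell+1$, at most $\kappa=(k+1)^{\ell+1}$ share the same $S\setminus T_t$. By the Cauchy--Schwarz inequality, $\|\Pi_tv\|^2\le\kappa\|v\|^2$ for all $v$ in the span of these $\chi_S$.

For real coefficients $\gamma_t(S)$, let $\Lambda[\gamma]$ be the matrix formed by stacking the blocks
\[
\Pi_t\sum_S\gamma_t(S)\chi_S\chi_S^{\mathsf T},\qquad t=1,\dots,N^2.
\]
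Its rows are labelled by inputs in $f_N^{-1}(1)$ and its columns by all inputs. If $\gamma_t(S)=0$ whenever $|S\cap T_t|>\ell+1$, then
\begin{equation}\label{eq:norm}
\|\Lambda[\gamma]v\|^2\le\kappa\sum_t\sum_S\gamma_t(S)^2\langle\chi_S,v\rangle^2
\le\kappa\|v\|^2\max_S\sum_t\gamma_t(S)^2.
\end{equation}
In particular, $\|\Lambda[\alpha]\|\le N\sqrt\kappa$.

The indicator of $x_i\ne y_i$ equals $(1-(-1)^{x_i+y_i})/2$. Therefore $\Lambda[\alpha]^{(i)}=\Lambda[\gamma]$ with $\gamma_t(S)=(\alpha_t(S)-\alpha_t(S\triangle\{i\}))/2$. By Lemma~\ref{lem:alpha}(a), these coefficients vanish when $|S\cap T_t|>\ell+1$. By Lemma~\ref{lem:alpha}(b) and \eqref{eq:norm}, we get $\|\Lambda[\alpha]^{(i)}\|\le N\sqrt\kappa/\tau$.

Let $\Lambda$ consist of the columns of $\Lambda[\alpha]$ labelled by $f_N^{-1}(0)$. The last bound also holds for $\Lambda^{(i)}$. We have $\|\Lambda[\alpha]\chi_\emptyset\|=N$, and the part of $\chi_\emptyset$ supported on $f_N^{-1}(1)$ has squared norm at most $N^22^{-k}\le1/N$. Since $\kappa=2^{O(\lambda(N))}=N^{o(1)}$, it follows that
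\[
\|\Lambda\|\ge N-N\sqrt{\kappa/N}\ge N/2.
\]
Thus $\Adv(f_N)=\Omega(\tau/\sqrt\kappa)=N2^{-O(\lambda(N))}$.
\end{proof}

Call a monotone circuit \emph{$(h,N)$-layered} if its nodes form layers $0,\dots,h$ with the following properties. Each layer has at most $N$ nodes. Layer $0$ is the output gate and layer $h$ consists of the variables. Gates are ORs in even layers and ANDs in odd layers, and they read only the next layer. The following composition is in the manner of \cite[Lemma 4]{ckk12}.

\begin{lemma}\label{lem:circuit}
For all $h,N\ge1$ there is an $(h,N)$-layered circuit $F_{h,N}$ with
\[
\Adv(F_{h,N})\ge N^{1-2^{-h}}\,2^{-h-O(\lambda(N))},
\]
in which every gate other than the output has fan-in at most $(1+3\log N)\sqrt N$.
\end{lemma}
\begin{proof}
Let $F_{1,N}=\mathrm{OR}_N$ and $N_i=\lfloor N^{2^{-i}}\rfloor$, so that $N_{i+1}=\lfloor\sqrt{N_i}\rfloor$. For $h\ge2$, replace each variable of $f_{N_1}$ by a separate copy of the De Morgan dual of $F_{h-1,N_1}$. The outputs of these copies are AND gates, and we merge them into the terms that read them.

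The result has layers $0,\dots,h$, each of size at most $N_1^2\le N$. A merged term has fan-in at most $(1+3\log N_1)N_1$, and the deeper gates satisfy the fan-in bound by induction. By the composition theorem,
\[
\Adv(F_{h,N})=\sqrt{N_{h-1}}\prod_{i=1}^{h-1}\Adv(f_{N_i}).
\]
Now apply Lemma~\ref{lem:dnf}, using $N_i\ge N^{2^{-i}}/2$ and $\lambda(N_i)\le2^{-i/2}\lambda(N)$. The exponent of $N$ is $2^{-h}+\sum_{i=1}^{h-1}2^{-i}=1-2^{-h}$.
\end{proof}

\begin{theorem}\label{th:lower}
Let $d\ge2$. Consider the matrix form, or the list form with $m\ge n^{3/2}$.
\begin{enumerate}
\item[(a)] Solving games of remoteness at most $d+\delta$ with error at most $1/3$ requires
\[
\sqrt{nm}\cdot n^{-2^{1-d}}\cdot2^{-O(\sqrt{\log n\log\log n})}
\]
quantum queries. This holds even if every play has at most $d+\delta$ moves.
\item[(b)] Suppose that a quantum algorithm solves all games with error at most $1/3$. Suppose also that on every game of remoteness at most $d+\delta$ it stops within $Q$ queries with probability at least $9/10$. Then $Q\ge\sqrt{nm}\cdot n^{-2^{-d}-o(1)}$.
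\end{enumerate}
\end{theorem}
\begin{proof}
(a) Let $h=\min\{d-1,\lceil\log\log n\rceil\}$ and $N=\lfloor n/\log^2n\rfloor$. Make each node of $F_{h,N}$ a position, with a move from every gate to each of its inputs. Let the variables be the entrances of a bank from Section~\ref{sec:classical}.

This uses at most $(h+1)N+2D\le n$ positions. The number of moves is $O(hN^{3/2}\log N+ND)=o(m)$. Number the positions so that moves decrease the number and the output is position $n$. Unused positions get no moves. Every play has at most $h+1+\delta\le d+\delta$ moves.

Assign to a node $u$ the value $\Win(u)$ if its layer is even, and $\neg\Win(u)$ if its layer is odd. By the recurrence for $\Win$, each gate in an even layer gets the OR of the values of its inputs, and each gate in an odd layer gets their AND. Hence, as a function of the bits in the bank, $\Win(n)$ is $F_{h,N}$ composed with $\mathrm{OR}_D$ or with its negation. Its adversary bound is
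\[
\Adv(F_{h,N})\sqrt D\ge\sqrt{nm}\cdot n^{-2^{-h}}\cdot2^{-O(\lambda(n))}.
\]
A query to the game can be simulated by $O(1)$ queries to these bits. This proves the claim when $h=d-1$. Otherwise $n^{-2^{-h}}\ge1/2$, and the claim follows as well.

(b) Consider games of remoteness at most $d+1+\delta$. Run the algorithm, and if it attempts more than $Q$ queries, abort it and output $(d+1+\delta)\bmod2$. If the remoteness is exactly $d+1+\delta$, this default answer is correct, so the error is at most $1/3$. Otherwise the error is at most $1/3+1/10<1/2$. A constant number of repetitions solves all these games with error at most $1/3$, and part (a) applies with $d+1$ in place of $d$.
\end{proof}

We conclude that, for every $d\ge2$, Subtraction games of remoteness at most $d$ given by a matrix have classical query complexity $\Theta(n^2)$ and quantum query complexity $n^{3/2-2^{1-d}\pm o(1)}$. We have not closed the subpolynomial gap between our bounds, and for lists with fewer than $n^{3/2}$ moves we prove no quantum lower bound.

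\end{document}
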